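# Maximum-Hands-Off Control and $L^1$ Optimality under a Slew-Rate Limit

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much hands-off time must be given up when the control may change at a rate of at most $L$. We consider $C^3$ control-affine plants with bounded trajectories. Suppose first that the $L^1$-optimal control is unique, switches transversally at distinct interior times, and satisfies a rank condition. Then, for all large $L$, the sparsest rate-limited controls are exactly the rate-limited $L^1$-optimal controls, and each switching costs $1/(2L)$ to first order. If we assume only that some $L^1$-optimal control has no abnormal multiplier, the loss is $O(L^{-2/3})$ for any number of inputs. For single-input plants whose $L^1$-optimal controls satisfy the rank condition, we compute the coefficient of $L^{-2/3}$. Examples show that the exponent is sharp, and that $L^1/L^2$-optimal control can lose arbitrarily many times more hands-off time than its slew rate requires.

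## 1. Introduction

An engine in a stop-start vehicle saves fuel while it is off, but it cannot go from rest to full torque at once. Valves and motors have similar slew-rate limits. Each start and stop therefore takes time during which the actuator is neither off nor fully used.

Nagahara, Quevedo and Nešić [1] introduced *maximum-hands-off control*, which minimizes the time during which the input is nonzero. They proved that it coincides with $L^1$-optimal control when the latter problem is normal. Since this control jumps, they also proposed a continuous $L^1/L^2$-optimal control. Their last figure plots its support length and its slew rate $\|du/dt\|_{L^\infty}$ as a weight varies.

That figure describes one family of controls. We ask for the best possible tradeoff: **how sparse can an admissible control with slew rate $L$ be, and does $L^1$ optimization still find it?** The argument of [1] does not apply, because the $L^0$ and $L^1$ costs of a nonconstant continuous control are never equal.

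Let $V$ be the optimal $L^1$ cost without a rate limit, and let $V_0(L)$ be the optimal $L^0$ cost with the limit. We prove three results, under conditions defined in Section 4.

- For a *strictly normal* problem and all large $L$, the rate-limited $L^0$ and $L^1$ problems have the same solutions. Moreover, $V_0(L)=V+N/(2L)+O(L^{-2})$, where $N$ is the weighted number of switchings (Theorem 6).
- If some $L^1$-optimal control is *regular*, then $V_0(L)-V=O(L^{-2/3})$. That control may be merely measurable, and the input vector fields need not commute (Theorem 10).
- For one input, if all $L^1$-optimal controls have *full rank*, then $L^{2/3}(V_0(L)-V)$ converges to an explicit limit determined by the singular arcs (Theorem 12).

None of these results assumes a second-order sufficient condition.

The relation between $L^0$ and $L^1$ optimality has been developed in [2, 3], without normality in [4], and for uncertain linear plants in [5]; see the survey [6]. Another continuous hands-off control is proposed in [7], and rate bounds appear in the numerical framework of [8]. To our knowledge, neither the equivalence under a rate limit nor the optimal tradeoff has been established. The related problem of suppressing chattering by a total-variation penalty is studied in [9].

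Several ideas are borrowed. First-order rounding estimates such as [10] lead only to the exponent $1/2$. We reach $2/3$ with a word-shortening argument that Stoll [11] used for two-step nilpotent groups. Lemma 1 is the Modica–Mortola argument [12]. The exponent $2/3$ and the sawtooth profile occur in the one-dimensional microstructure problems of Müller [13] and Alberti and Müller [14]. Lemma 11 is a form of Goh's transformation [15].

Sections 2–4 give the notation, the problems and the facts we need on $L^1$-optimal control. Sections 5–7 prove the three results. Section 8 evaluates $L^1/L^2$-optimal control, Section 9 gives examples, and Section 10 concludes.

## 2. Mathematical Preliminaries

For a scalar signal $v$, let $\|v\|_{L^0}$ be the measure of $\{t:v(t)\ne0\}$. In [1] the closure of this set is used. Our results on rate-limited controls hold for both definitions, since our upper bounds use piecewise linear controls.

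A signal is *ternary* if its values lie in $\{-1,0,1\}$ almost everywhere. We write $\mathrm{TV}$ for essential total variation, $\rightharpoonup$ for weak* convergence in $L^\infty$, and $a_+=\max\{a,0\}$. Positive constants $c,C$ do not depend on $L$.

On $[-1,1]$ define
$$W(v)\triangleq\begin{cases}1-|v|,&v\neq0,\\0,&v=0,\end{cases}\qquad \Psi(v)\triangleq v-\tfrac12v|v|.$$
Then $\|v\|_{L^0}=\|v\|_{L^1}+\int W(v)\,dt$. If $v$ is $L$-Lipschitz, then $\dot v=0$ almost everywhere on $\{v=0\}$, and hence
$$\mathrm{TV}(\Psi\circ v)\le L\int W(v)\,dt. \tag{1}$$

**Lemma 1.** Let $v_j$ be $L_j$-Lipschitz functions from a compact interval to $[-1,1]$. Suppose that $L_j\to\infty$ and $L_j\int W(v_j)\,dt\to\ell<\infty$. Then a subsequence converges in $L^1$ to a ternary step function $v$ with $\mathrm{TV}(v)\le2\ell$.

**Proof.** The map $\Psi$ is a homeomorphism onto its image. By (1) and Helly's theorem, a subsequence converges pointwise to some $v$ with $\mathrm{TV}(\Psi\circ v)\le\ell$. Since $W$ is lower semicontinuous, Fatou's lemma gives $\int W(v)\,dt=0$. Thus $v$ is ternary and $\Psi\circ v=v/2$ almost everywhere. $\square$

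Let $k_H\triangleq H^{-1}\mathbf 1_{[-H/2,H/2]}$ be the moving-average kernel. For Lipschitz $\psi$,
$$k_H*\psi-\psi=\frac{d}{dt}(G_H*\dot\psi),\qquad G_H(t)\triangleq\frac{(H/2-|t|)_+^2}{2H},\qquad\int G_H\,dt=\frac{H^2}{24}. \tag{2}$$

We also use the following consequence of Brouwer's theorem, applied to $y\mapsto y-\Theta(y)$.

**(B)** If $e\in\mathbb R^n$ and a continuous map $\Theta$ satisfies $|\Theta(y)-e-y|\le|y|/2$ on the ball $|y|\le2|e|$, then $\Theta$ has a zero in that ball.

## 3. Optimal Control Problems

Consider the plant
$$\dot x=f(x)+\sum_{i=1}^m g_i(x)u_i,\qquad x(0)=x_0\in\mathbb R^n,\qquad t\in[0,T],$$
with $f,g_i\in C^3$. A *control* is a measurable function $u:[0,T]\to[-1,1]^m$. Throughout, we assume that all trajectories from $x_0$ exist on $[0,T]$ and stay in one compact set.

Put $E(u)\triangleq x(T)$. A control is *admissible* if $E(u)=0$, and we assume that one exists. For weights $\lambda_i>0$, define
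$$J_0(u)\triangleq\sum_i\lambda_i\|u_i\|_{L^0},\qquad J_1(u)\triangleq\sum_i\lambda_i\|u_i\|_{L^1},$$
$$R(u)\triangleq J_0(u)-J_1(u)=\sum_i\lambda_i\int_0^TW(u_i)\,dt\ge0.$$
By weak* compactness, $J_1$ attains its minimum $V$ over the admissible controls. The term *$L^1$-optimal*, without qualification, refers to these minimizers.

Let $\mathcal U_L$ be the set of admissible controls whose components are $L$-Lipschitz. As in [1], the values $u(0)$ and $u(T)$ are free.

**Problem 2 (Rate-Limited Maximum-Hands-Off Control).** Minimize $J_0$ over $\mathcal U_L$.

**Problem 3 (Rate-Limited $L^1$-Optimal Control).** Minimize $J_1$ over $\mathcal U_L$.

Denote the optimal values by $V_0(L)$ and $V_1(L)$, so that $V\le V_1(L)\le V_0(L)$. If $\mathcal U_L$ is nonempty, both are attained, by the Arzelà–Ascoli theorem and Fatou's lemma.

## 4. Review of $L^1$-Optimal Control

We recall some standard facts; see, e.g., [16]. Let $x_u$ be the trajectory of $u$, let $\Phi_u$ be the transition matrix of the linearization along it, and put $b_i^u(t)\triangleq\Phi_u(T,t)g_i(x_u(t))$. For two controls $v,w$,
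$$E(w)-E(v)=\sum_i\int_0^T\bar b_i\,(w_i-v_i)\,dt. \tag{3}$$
A bar always denotes the average over the segment $v+\theta(w-v)$, $0\le\theta\le1$. With $[f,g]=g'f-f'g$, we have
$$\dot b_i^u=\Phi_u(T,t)\Big[f+\sum_{j\ne i}u_jg_j,\;g_i\Big](x_u). \tag{4}$$
In particular, the $b_i^u$ are uniformly Lipschitz. If $u\rightharpoonup u^*$, then $x_u$, $\Phi_u$ and $b_i^u$ converge uniformly.

Fix an $L^1$-optimal control $u^*$ and write $b_i=b_i^{u^*}$. The minimum principle gives a multiplier $(\eta,p)\ne0$, with $\eta\in\{0,1\}$ and $p\in\mathbb R^n$, such that $u_i^*(t)$ minimizes $\eta\lambda_i|v|+p^\top b_i(t)v$ over $|v|\le1$ for almost every $t$. When $\eta=1$, we put
$$\varphi_i^u\triangleq-\lambda_i^{-1}p^\top b_i^u,\qquad\varphi_i\triangleq\varphi_i^{u^*},\qquad\Lambda(u)\triangleq J_1(u)+p^\top E(u).$$
Then $u_i^*=0$ where $|\varphi_i|<1$, and $u_i^*=\operatorname{sgn}\varphi_i$ where $|\varphi_i|>1$. On admissible controls, $\Lambda=J_1$.

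Let $\Sigma_i$ be the set of times having no neighborhood on which $u_i^*$ is almost everywhere equal to a single constant in $\{-1,0,1\}$. It contains the switching times and the arcs on which $0<|u_i^*|<1$.

**Definition 4 (Regularity and Full Rank).** The control $u^*$ is *regular* if it has no multiplier with $\eta=0$. It has *full rank* if the vectors $b_i(t)$, $t\in\Sigma_i$, $i=1,\dots,m$, span $\mathbb R^n$.

Full rank implies regularity, since $\eta=0$ forces $p^\top b_i=0$ on $\Sigma_i$. It also makes $p$ unique, since on $\Sigma_i$ we have $\varphi_i=\pm1$, with the sign determined by $u^*$.

**Definition 5 (Strict Normality).** The $L^1$ problem is *strictly normal* if:

1. its solution $u^*$ is unique and has full rank;
2. the sets $\{t:|\varphi_i(t)|=1\}$ are finite, pairwise disjoint and contained in $(0,T)$;
3. $\dot\varphi_i\ne0$ at each point of the $i$-th set.

By (4) and condition 2, $\varphi_i$ is $C^1$ near these points. We list all of them as $t_1,\dots,t_K$, and let $i_k$ be the input that switches at $t_k$.

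## 5. Equivalence under a Slew-Rate Limit

Let $u[s,\delta]$ be obtained from $u^*$ by moving the $k$-th jump to $s_k$ and replacing it by a linear ramp of duration $\delta\ge0$ centered there, for each $k$. The next theorem shows that both rate-limited problems are solved by controls of this form.

**Theorem 6.** Assume that the $L^1$ problem is strictly normal, and put
$$N\triangleq\sum_{k=1}^K\lambda_{i_k},\qquad Q\triangleq\frac1{24}\sum_{k=1}^K\lambda_{i_k}|\dot\varphi_{i_k}(t_k)|.$$
For all sufficiently large $L$, Problems 2 and 3 have the same nonempty set of solutions, and every solution has the form $u[s,1/L]$. Moreover,
$$V_0(L)=V_1(L)+\frac N{2L},\qquad V_1(L)=V+\frac Q{L^2}+o(L^{-2}).$$

**Proof.** Put $t^*=(t_1,\dots,t_K)$, $\varepsilon_k=\varphi_{i_k}(t_k)$ and $\sigma_k=\operatorname{sgn}\dot\varphi_{i_k}(t_k)$. At $t_k$, the input $u^*_{i_k}$ jumps by $\sigma_k$ between the levels $0$ and $\varepsilon_k$.

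Choose small disjoint closed intervals $I_k\subset(0,T)$, centered at $t_k$, on which $\varepsilon_k\varphi_{i_k}\ge1/2$ and $\sigma_k\dot\varphi_{i_k}\ge c$. We call $I_k$ a window of input $i_k$. Outside the windows of input $i$, the function $|\varphi_i|$ is bounded away from $1$.

*Step 1: correcting the switching times.* By (3), the derivative of $E(u[s,\delta])$ in $s_k$ is $-\sigma_k$ times the mean of $b_{i_k}^{u[s,\delta]}$ over the $k$-th ramp. The derivative of $\Lambda(u[s,\delta])$ is $-\sigma_k\lambda_{i_k}$ times the mean of $\varepsilon_k-\varphi_{i_k}^{u[s,\delta]}$. For $\delta=0$, the means are the values at $s_k$.

As $(s,\delta)\to(t^*,0)$, these derivatives tend to $-\sigma_kb_{i_k}(t_k)$ and $0$, respectively. By full rank, the limiting Jacobian of $E$ has a right inverse. Hence (B) gives $\hat s$ with $|\hat s-s|\le C|E(u[s,\delta])|$ and
$$E(u[\hat s,\delta])=0,\qquad J_1(u[\hat s,\delta])=\Lambda(u[s,\delta])+o\big(|E(u[s,\delta])|\big). \tag{5}$$
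Direct integration gives
$$R(u[s,\delta])=N\delta/2. \tag{6}$$
From now on $\delta=1/L$. Taking $s=t^*$ shows that $\mathcal U_L\neq\emptyset$ for large $L$ and that $V_0(L)\to V$.

*Step 2: convergence of solutions.* Take any sequence $L\to\infty$, and for each $L$ let $u$ solve either problem. Then $J_1(u)\to V$, so $u\rightharpoonup u^*$ by uniqueness. Pointwise,
$$|u_i|-|u_i^*|-\varphi_i(u_i-u_i^*)\ge\big||\varphi_i|-1\big|\,|u_i-u_i^*|. \tag{7}$$
The weighted sum of the integrals of the left sides tends to zero. Since $|\varphi_i|\ne1$ almost everywhere, $u\to u^*$ in $L^1$.

*Step 3: replacing $u$ by ramps.* Define a control $v$ as follows. Outside the windows of input $i$, put $v_i=u_i^*$. On $I_k$, let $v_{i_k}$ be the projection of $u_{i_k}$ onto the segment between $0$ and $\varepsilon_k$.

Choose $s$ so that $w=u[s,\delta]$ satisfies $\int_{I_k}(w_{i_k}-v_{i_k})\,dt=0$ for all $k$. By Step 2 this is possible for large $L$. Moreover, $s\to t^*$, and $v,w\to u^*$ in $L^1$. Put
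$$Z_k(t)\triangleq\int_{\min I_k}^t(w_{i_k}-v_{i_k})\,d\tau,\qquad D\triangleq\|u-v\|_{L^1}+\sum_k\int_{I_k}|Z_k|\,dt.$$

On $I_k$, the function $v_{i_k}$ is $L$-Lipschitz and lies between the two levels. Thus $\sigma_k(w_{i_k}-v_{i_k})$ is nonpositive before the ramp, nondecreasing on it, and nonnegative after it. Since $Z_k$ vanishes at both ends of $I_k$, we obtain $\sigma_kZ_k\le0$.

By (3),
$$\Lambda(u)-\Lambda(v)=\sum_i\lambda_i\int\big(|u_i|-|v_i|-\bar\varphi_i(u_i-v_i)\big)\,dt\ge c\|u-v\|_{L^1}.$$
Outside the windows, this follows from (7) with $\bar\varphi_i$ in place of $\varphi_i$, since $\bar\varphi_i\to\varphi_i$ uniformly. Inside a window, $u_i\ne v_i$ only where $v_i=0$ and $\bar\varphi_iu_i<0$.

Next, $J_1(w)=J_1(v)$, and integration by parts in (3) gives
$$\Lambda(w)-\Lambda(v)=\sum_k\lambda_{i_k}\int_{I_k}\dot{\bar\varphi}_{i_k}Z_k\,dt. \tag{8}$$
Along the segment from $v$ to $w$, all inputs other than $i_k$ agree with $u^*$ on $I_k$. By (4), $\dot{\bar\varphi}_{i_k}\to\dot\varphi_{i_k}$ uniformly there. Hence (8) is at most $-c\sum_k\int|Z_k|\,dt$.

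We have shown that $\Lambda(w)\le J_1(u)-cD$. The same integration by parts gives $|E(w)|\le CD$. By (5), there is $\hat u=u[\hat s,\delta]\in\mathcal U_L$ with
$$J_1(\hat u)\le J_1(u)-cD+o(D). \tag{9}$$

*Step 4: the $L^0$ cost.* The complement of the windows of input $i$ consists of fixed intervals on which $u_i^*$ is constant. Each of them contains a point where $|u_i-u_i^*|\le CD$. Between consecutive such points, $\Psi\circ u_i$ changes by at least $1/2-CD$. By (1) and (6),
$$R(u)\ge R(\hat u)-CD/L.$$
Thus (9) also holds with $J_0$ in place of $J_1$.

Whichever cost $u$ minimizes, we conclude that $D=0$ for large $L$, that is, $u=u[s,\delta]$. Since the sequence was arbitrary, this holds for all solutions of both problems once $L$ is large. On such controls $J_0=J_1+N/(2L)$ by (6). The two solution sets therefore coincide, and the first formula follows.

*Step 5: the expansion.* Formula (8) also applies to $v=u[s,0]$ and $w=u[s,\delta]$. In this case $\sigma_kZ_k\ge0$ and $\int|Z_k|\,dt=\delta^2/24$. As $s\to t^*$, we get
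$$\Lambda(u[s,\delta])-\Lambda(u[s,0])=(Q+o(1))\delta^2,\qquad E(u[s,\delta])-E(u[s,0])=O(\delta^2).$$
Taking $s=t^*$ and correcting $u[s,\delta]$ by (5) gives $V_1(L)\le V+(Q+o(1))\delta^2$. Taking $s$ from a solution of Problem 3 and correcting $u[s,0]$ gives $V\le V_1(L)-(Q+o(1))\delta^2$. $\square$

For a linear plant, Problem 3 is convex, so Theorem 6 reduces Problem 2 exactly to a convex problem. The hypothesis is typical in the following sense.

**Proposition 7 (Linear Plants).** Let $\dot x=Ax+Bu$ be a controllable single-input plant with $A$ nonsingular. The $L^1$ problem is strictly normal for almost every $x_0$ that can be steered to the origin at time $T$.

**Proof.** These states form a convex set, so we may assume that $x_0$ is an interior point. A multiplier with $\eta=0$ would give a supporting hyperplane at $x_0$, so $\eta=1$.

Here $b(t)=e^{A(T-t)}B$, and $\varphi$ is analytic. It is not identically $\pm1$, since $\dot\varphi\equiv0$ implies $p=0$. As $E$ is affine, $\Lambda$ has a unique minimizer $u_p$, which is then the unique $L^1$-optimal control. Thus
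$$x_0=X(p)\triangleq-e^{-AT}\int_0^Tb\,u_p\,dt.$$

The integral is a signed sum of values of a primitive of $b$ at $0$, $T$ and the zeros of $\varphi\mp1$. Hence $X$ is definable in the o-minimal structure $\mathbb R_{\rm an}$, and definable maps do not increase dimension [17].

The set of $p$ violating condition 2 or 3 of Definition 5 is closed and definable. It is covered by four hyperplanes and two one-parameter families of affine subspaces of codimension two. Its image under $X$ is therefore null. Off this set, $X$ is $C^1$, and the range of its derivative lies in $e^{-AT}\operatorname{span}\{b(t_k)\}$. Sard's theorem now gives full rank for almost every $x_0$. $\square$

## 6. The Tradeoff without Normality

A general $L^1$-optimal control may take intermediate values or switch infinitely often. We approximate it by pulses and then restore the terminal condition. The first lemma performs the correction.

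**Lemma 8.** Let $u^*$ be a regular $L^1$-optimal control. Along a sequence $L\to\infty$, let $w\rightharpoonup u^*$ be controls, and put $e=|E(w)|$. For large $L$ there is an admissible $\hat w$ with
$$\|\hat w-w\|_{L^1}\le Ce,\qquad R(\hat w)\le R(w)+C/L.$$
If $w$ is $L$-Lipschitz and piecewise linear, so is $\hat w$. If $u^*$ has full rank, we can also arrange that
$$J_1(\hat w)\le\Lambda(w)+o(e).$$

**Proof.** To *raise* input $i$ near time $\tau$ toward a level $a\in\{0,1\}$, replace $w_i$ by
$$\max\big\{w_i(t),\ \min\{a,\ L(\zeta-|t-\tau|)-1\}\big\},\qquad\zeta\ge0.$$
*Lowering* toward $a\in\{-1,0\}$ is defined symmetrically. These operations preserve the magnitude bound, the Lipschitz bound and piecewise linearity. The new values equal $a$ except on two ramps of total length at most $4/L$. Hence $R$ increases by at most $4\lambda_i/L$.

The family is monotone in $\zeta$. We can therefore parametrize it, continuously in $L^1$, by the signed area $\theta$ that is added.

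Call raising *available* if $(a-u_i^*)_+$ has positive integral over every neighborhood of $\tau$, and similarly for lowering. By weak lower semicontinuity, the corresponding integrals for $w$ have positive lower limits. Since $e\to0$, an available operation produces every area up to $Ce$ within a neighborhood that shrinks to $\tau$.

Consider the vectors $b_i(\tau)$ for which raising toward $1$ is available, and the vectors $-b_i(\tau)$ for which lowering toward $-1$ is available. They generate $\mathbb R^n$ as a convex cone. Otherwise, some $p\neq0$ has nonnegative inner product with all of them. Then $u_i^*=-\operatorname{sgn}(p^\top b_i)$ almost everywhere on $\{p^\top b_i\ne0\}$, contrary to regularity.

Represent the positive and negative coordinate vectors in this cone. We obtain finitely many distinct pairs $(i_j,\tau_j)$ and a continuous map $y\mapsto\theta(y)$, using only available signs, such that
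$$\sum_j\theta_j(y)b_{i_j}(\tau_j)=y,\qquad|\theta(y)|\le C|y|.$$
For $|y|\le2e$ and large $L$, the operations act on different inputs or on disjoint intervals. By (3), the resulting terminal state is $E(w)+y+o(|y|)$, uniformly in $y$. Now (B) gives $\hat w$.

Under full rank, choose instead pairs with $\tau_j\in\Sigma_{i_j}$ whose vectors form a basis, and put $\varepsilon_j=\varphi_{i_j}(\tau_j)$. Use the levels $0$ and $\varepsilon_j$, raising toward the larger and lowering toward the smaller. Both operations are available by the definition of $\Sigma_{i_j}$. Near $\tau_j$, both satisfy
$$|\hat w_{i_j}|-|w_{i_j}|\le\varepsilon_j(\hat w_{i_j}-w_{i_j}).$$
Since $\bar\varphi_{i_j}=\varepsilon_j+o(1)$ on the modified interval, (3) gives $\Lambda(\hat w)\le\Lambda(w)+o(e)$. $\square$

The second lemma gives second-order accuracy with a bounded number of pulses per cell.

**Lemma 9.** Divide $[0,T]$ into $\nu$ equal cells. For every control $u$ there is a ternary step control $v$, with at most $9^m$ pieces per cell and the same cell means as $u$, such that
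$$J_1(v)=J_1(u),\qquad|E(v)-E(u)|\le C\nu^{-2}.$$

**Proof.** List $\{-1,0,1\}^m$ as $a_1,\dots,a_q$, where $q=3^m$. Let $\alpha(t)$ be the product probability distribution whose $i$-th coordinate is $\operatorname{sgn}u_i(t)$ with probability $|u_i(t)|$, and zero otherwise. Then
$$u_i=\sum_j\alpha_ja_{ji},\qquad|u_i|=\sum_j\alpha_j|a_{ji}|,\qquad\dot x=\sum_j\alpha_jF_j(x),$$
where $F_j=f+\sum_ia_{ji}g_i$. On a cell of length $h$, put
$$S_j=\int\alpha_j\,dt,\qquad S_{jl}=\iint_{s<t}\alpha_j(s)\alpha_l(t)\,ds\,dt.$$
The flow across the cell is
$$x\mapsto x+\sum_jS_jF_j(x)+\sum_{j,l}S_{jl}F_l'(x)F_j(x)+O(h^3).$$

A *word* is a finite sequence of indices with nonnegative durations summing to $h$. It describes a ternary step control on the cell. We claim that some word with at most $q^2$ terms has the same $S_j$ and $S_{jl}$ as $\alpha$.

Suppose first that $\alpha$ is itself a word. Fix $j$, and vary only the durations of its occurrences. The $q$ quantities $S_j$ and $S_{jl}$, $l\neq j$, are linear in these durations. By Carathéodory's theorem for cones, their values can be kept with at most $q$ nonzero durations. The quantities $S_{lj}=S_jS_l-S_{jl}$ and $S_{jj}=S_j^2/2$ are then kept as well, and the others are unaffected. Doing this for each $j$ in turn proves the claim for words.

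A general $\alpha$ is a weak* limit of words, and $S_j,S_{jl}$ are weak* continuous. The words with at most $q^2$ terms form a compact family, so the claim follows.

Use such a word on each cell. Equality of the $S_j$ preserves the cell means and $J_1$. By Gronwall's inequality, the $\nu$ local errors of order $h^3$ add up to $O(\nu^{-2})$. $\square$

Let $N^*$ be the infimum of $\sum_i\lambda_i\mathrm{TV}(u_i)$ over the ternary $L^1$-optimal controls, with $\inf\emptyset=\infty$.

**Theorem 10.** If some $L^1$-optimal control is regular, then for all large $L$,
$$0\le V_0(L)-V\le CL^{-2/3}.$$
Furthermore,
$$\liminf_{L\to\infty}L\,(V_0(L)-V)\ge N^*/2.$$
If every $L^1$-optimal control is regular, then $V_0(L)-V=O(1/L)$ if and only if $N^*<\infty$.

**Proof.** Apply Lemma 9 to a regular $u^*$ with $\nu=\lceil L^{1/3}\rceil$. Extend the resulting $v$ by zero, and put $w=k_{2/L}*v$. This control is $L$-Lipschitz and differs from $v$ on a set of measure $O(\nu/L)$. Hence $w\rightharpoonup u^*$ and
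$$J_0(w)\le V+C\nu/L,\qquad|E(w)|\le C(\nu^{-2}+\nu/L).$$
Since $J_0=J_1+R$, Lemma 8 gives the first assertion.

Suppose that $L(V_0(L)-V)\to\ell<\infty$ along a sequence, and let $u$ solve Problem 2. Since $J_1(u)\ge V$, we have $\limsup LR(u)\le\ell$. By Lemma 1, applied to each input, a subsequence converges in $L^1$ to a ternary control of weighted variation at most $2\ell$. This limit is admissible and has $L^1$ cost $V$. Thus $N^*\le2\ell$.

Finally, if $N^*<\infty$, take a ternary $L^1$-optimal step control and convolve it with $k_{2/L}$. This changes $J_0$ and $E$ by $O(1/L)$. If that control is regular, Lemma 8 gives $V_0(L)-V=O(1/L)$. $\square$

The first assertion shows that $V$ is also the infimum of $J_0$ without a rate limit. Thus $V_0(L)-V$ is exactly the weighted hands-off time lost to the limit. When all $L^1$-optimal controls are regular, this loss is $O(1/L)$ precisely when a maximum-hands-off control with finitely many switchings exists.

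## 7. The Cost of Singular Arcs

In this section and the next, $m=1$ and $\lambda_1=1$. For a regular $L^1$-optimal control $u^*$, differentiating (4) gives
$$\ddot\varphi^u=\beta^u+\kappa^uu,$$
where
$$\beta^u\triangleq-p^\top\Phi_u(T,t)[f,[f,g]](x_u),\qquad\kappa^u\triangleq-p^\top\Phi_u(T,t)[g,[f,g]](x_u).$$
Write $\beta,\kappa$ for these Lipschitz functions at $u=u^*$. The function $\kappa$ is the coefficient in the generalized Legendre–Clebsch condition. Put $Y_u(t)\triangleq\int_0^t(u-u^*)\,d\tau$.

**Lemma 11.** Let $v,w\rightharpoonup u^*$, and suppose that $Z\triangleq Y_w-Y_v$ vanishes at $T$. Put $z\triangleq\max_t|\int_0^tZ\,d\tau|$. Then $|E(w)-E(v)|\le Cz$, and
$$p^\top\big(E(w)-E(v)\big)=\int_0^T\dot\varphi Z\,dt+\frac12\int_0^T\kappa\,(Y_w^2-Y_v^2)\,dt+o(z).$$

**Proof.** By (3), $E(w)-E(v)=-\int\dot{\bar b}Z\,dt$. With one input, $\dot{\bar b}$ is uniformly Lipschitz, so a second integration by parts gives the bound.

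Define $\xi^u=\dot\varphi^u-\dot\varphi-\kappa Y_u$. Then
$$\dot\xi^u=(\beta^u-\beta)+(\kappa^u-\kappa)u-\dot\kappa Y_u.$$
Thus $\xi^u$ and $\dot\xi^u$ tend to zero in $L^\infty$ as $u\rightharpoonup u^*$. Now
$$p^\top\big(E(w)-E(v)\big)=\int_0^T\Big(\dot\varphi+\kappa\frac{Y_v+Y_w}2+\bar\xi\Big)Z\,dt,$$
and integration by parts gives $\int\bar\xi Z\,dt=o(z)$. $\square$

**Theorem 12.** Let $m=1$ and $\lambda_1=1$, and assume that every $L^1$-optimal control has full rank. For each such control $u^*$, put
$$\gamma(t)\triangleq\Big(\frac9{32}\,\kappa_+(t)\,|u^*(t)|^2\big(1-|u^*(t)|\big)^2\Big)^{1/3},\qquad\Gamma(u^*)\triangleq\int_0^T\gamma\,dt.$$
Then
$$\lim_{L\to\infty}L^{2/3}\big(V_0(L)-V\big)=\inf_{u^*}\Gamma(u^*).$$

**Proof.** Write $\delta=1/L$ and $d=|u^*|$.

*Step 1: upper bound.* Fix $u^*$ and a positive step function $P$. Divide each interval on which $P$ is constant into equal cells of length $(1+o(1))P\delta^{1/3}$.

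The sets $\{\varphi\ge1\}$ and $\{\varphi\le-1\}$ are a positive distance apart. Hence, for small $\delta$, the control $u^*$ does not change sign within a cell. Replace it on each cell by one pulse of height $\pm1$ with the same area and centroid. The pulse fits in the cell because $|u^*|\le1$.

The resulting control $v$ has $J_0(v)=J_1(v)=V$. Both $Y_v$ and $Z_2(t)\triangleq\int_0^tY_v\,d\tau$ vanish at the cell boundaries. Thus $v\rightharpoonup u^*$ and $Z_2=O(\delta^{2/3})$.

We have $\ddot\varphi=0$ almost everywhere on $\{|\varphi|=1\}$. At any other time, $Z_2=0$ for small $\delta$, since $u^*$ is locally constant and ternary there. Dominated convergence gives
$$\int\dot\varphi Y_v\,dt=-\int\ddot\varphi Z_2\,dt=o(\delta^{2/3}).$$

For almost every $t$, Lebesgue's differentiation theorem shows that $\delta^{-1/3}Y_v$, on the rescaled cell containing $t$, tends to a sawtooth with extreme values $\pm Pd(1-d)/2$. Its mean square is $P^2d^2(1-d)^2/12$. By Lemma 11 and dominated convergence, $E(v)=O(\delta^{2/3})$ and
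$$p^\top E(v)=\delta^{2/3}\int_0^T\frac{\kappa P^2d^2(1-d)^2}{24}\,dt+o(\delta^{2/3}).$$

Extend $v$ by zero and put $w=k_\delta*v$. Pulses of opposite sign are a fixed distance apart, so $w$ is $L$-Lipschitz. Its support exceeds that of $v$ by at most $\delta$ per cell. The primitive of $w-v$ is $O(\delta)$, so $E(w)-E(v)=O(\delta)$ by (3). Lemma 8 now gives
$$V_0(L)\le J_0(w)+p^\top E(w)+o(\delta^{2/3}),$$
and hence
$$\limsup_{L\to\infty}\frac{V_0(L)-V}{\delta^{2/3}}\le\int_0^T\Big(\frac1P+\frac{\kappa_+d^2(1-d)^2}{24}P^2\Big)dt.$$
The pointwise infimum of the integrand over $P>0$ is $\gamma$. Truncating the minimizing $P$, which may be infinite, and approximating it by step functions proves the upper bound.

*Step 2: locating the singular arcs.* For the lower bound, take a sequence realizing the lower limit, and let $u$ solve Problem 2. Along a subsequence, $u\rightharpoonup u^*$ for some $L^1$-optimal $u^*$.

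At almost every $t_0$ with $\gamma(t_0)>0$, we have $\varphi(t_0)=\pm1$ and $\beta+\kappa u^*=0$, and $t_0$ is a density point of that level set of $\varphi$. Suppose that $\varphi(t_0)=1$; the other case is symmetric. Near $t_0$ we have $\kappa>0$ and $0<-\beta/\kappa<1$. There, $\ddot\varphi>0$ where $\varphi>1$, and $\ddot\varphi<0$ where $\varphi<1$.

Consequently $\varphi$ cannot leave the level $1$ and return to it within this neighborhood. Since the level set accumulates at $t_0$ from both sides, $\varphi\equiv1$ and $u^*=-\beta/\kappa$ near $t_0$.

Up to a null set, $\{\gamma>0\}$ is therefore an open set $O\subset(0,T)$ on which $\dot\varphi=0$, $\kappa>0$, and $u^*$ is locally Lipschitz with $0<|u^*|<1$. Fix a finite disjoint union $I$ of compact intervals in $O$. Fix $M>0$, and put $H=M\delta^{1/3}$.

*Step 3: averaging saves fuel.* On each interval of $I$, reflect $u$ and $u^*$ evenly at the endpoints, and put $w=k_H*u$. Outside $I$, put $w=u$. This averaging preserves the integral over each interval and does not increase $J_1$.

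On each interval, let $U$ be a primitive of the reflected $u$, and let $Y$ extend $Y_u$ as a primitive of the reflected $u-u^*$. Then $Y_w-Y_u=k_H*U-U$ on $I$, and this difference vanishes outside $I$. It is $O(H)$, so $w\rightharpoonup u^*$, and by (2) its primitive is $O(H^2)$. Since $u^*$ is Lipschitz on $I$, we also have $Y_w=k_H*Y+O(H^2)$ there.

Note that $\|Y\|_{L^\infty}\to0$. Lemma 11 gives $E(w)=O(H^2)$ and
$$p^\top E(w)=\frac12\int_I\kappa\big((k_H*Y)^2-Y^2\big)dt+o(H^2).$$
Applying (2) to $Y^2$ and integrating by parts yields
$$\int_I\kappa\big(k_H*(Y^2)-Y^2\big)dt=O(H^2\|Y\|_{L^\infty})=o(H^2).$$
Lemma 8 gives $V\le J_1(u)+p^\top E(w)+o(H^2)$. Combining these facts,
$$J_1(u)-V\ge\frac12\int_I\kappa\big(k_H*(Y^2)-(k_H*Y)^2\big)dt-o(H^2).$$

The bracket is the variance of $Y$ over $B_t=[t-H/2,t+H/2]$. Adding $R(u)$ and using Fubini's theorem, we obtain
$$V_0(L)-V\ge\frac1H\int_IF_t\,dt-o(H^2), \tag{10}$$
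where
$$F_t\triangleq\int_{B_t}W(u)\,d\tau+\frac{\kappa(t)}2\min_{a\in\mathbb R}\int_{B_t}(Y-a)^2\,d\tau.$$

*Step 4: the cost of one averaging interval.* Fix an interior point $t$ of $I$. We claim that
$$\liminf F_t/\delta\ge M\gamma(t)-1. \tag{11}$$
By symmetry assume $u^*(t)=d\in(0,1)$, and write $\kappa=\kappa(t)$. We may pass to a subsequence on which $F_t/\delta$ tends to its lower limit, and assume that this limit is finite.

Divide time and $Y$ by $\delta^{1/3}$. The interval $B_t$ then has length $M$, and $u$ becomes $\delta^{-2/3}$-Lipschitz. By Lemma 1, the limit of $F_t/\delta$ is at least
$$\frac12\mathrm{TV}(v)+\frac\kappa2\min_a\int_0^M(y-a)^2ds,\qquad\dot y=v-d,$$
for some ternary step function $v$.

Split $[0,M]$ into maximal intervals on which $v=1$ or $v\le0$, and let $n_1$ and $n_0$ be their numbers. The two types alternate, so
$$\tfrac12\mathrm{TV}(v)\ge\max\{n_0,n_1\}-1\ge dn_1+(1-d)n_0-1.$$
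On an interval of length $\ell$, the integral of $(y-a)^2$ is at least $(1-d)^2\ell^3/12$ for the first type, and at least $d^2\ell^3/12$ for the second. The arithmetic–geometric mean inequality gives
$$d+\frac{\kappa(1-d)^2\ell^3}{24}\ge\gamma(t)\ell,\qquad(1-d)+\frac{\kappa d^2\ell^3}{24}\ge\gamma(t)\ell.$$
Summing over the intervals proves (11).

By (10), (11) and Fatou's lemma,
$$\liminf_{L\to\infty}\frac{V_0(L)-V}{\delta^{2/3}}\ge\int_I\Big(\gamma-\frac1M\Big)dt.$$
Let $M\to\infty$, and let $I$ exhaust $O$. The right side tends to $\Gamma(u^*)$. $\square$

The proof also gives a design rule. Where $\gamma>0$, one replaces $u^*$ by pulses of duty ratio $d=|u^*|$ and local period $\big(12/(L\kappa d^2(1-d)^2)\big)^{1/3}$.

## 8. Comparison with $L^1/L^2$-Optimal Control

We now compare the continuous control of [1] with the sparsest control of the same slew rate.

**Proposition 13.** Let $m=1$ and $\lambda_1=1$, and assume strict normality. Let $u_r$ minimize $J_1(u)+\frac r2\|u\|_{L^2}^2$ over the admissible controls. For small $r>0$, it has a finite slew rate $L_r=\|\dot u_r\|_{L^\infty}$, and
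$$\lim_{r\to0}\frac{J_0(u_r)-V}{V_0(L_r)-V}=\frac1K\sum_{k=1}^K\frac{\max_l|\dot\varphi(t_l)|}{|\dot\varphi(t_k)|}. \tag{12}$$

**Proof.** Comparison with $u^*$ gives
$$0\le J_1(u_r)-V\le\frac r2\big(\|u^*\|_{L^2}^2-\|u_r\|_{L^2}^2\big).$$
As in Step 2 of Theorem 6, $u_r\to u^*$ in $L^1$. Hence $J_1(u_r)-V=o(r)$.

Normalize the multipliers $(\eta_r,p_r)$ of $u_r$ to unit length. Every limit point is a positive multiple of a multiplier of $u^*$. By full rank, $\eta_r>0$ for small $r$, and $p_r/\eta_r\to p$. By (4), the function $\varphi_r=-p_r^\top b^{u_r}/\eta_r$ tends to $\varphi$ in $C^1$. The minimum principle gives
$$u_r=\operatorname{sgn}(\varphi_r)\min\{1,(|\varphi_r|-1)_+/r\}.$$
Thus $u_r$ has $K$ transitions, with slopes $(1+o(1))\dot\varphi(t_k)/r$. It follows that
$$L_r\sim\frac{\max_l|\dot\varphi(t_l)|}{r},\qquad R(u_r)\sim\sum_k\frac r{2|\dot\varphi(t_k)|}.$$
Theorem 6 gives $V_0(L_r)-V\sim K/(2L_r)$, which proves (12). $\square$

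Under these assumptions, $L^1/L^2$-optimal control attains the best tradeoff to first order exactly when all the slopes $|\dot\varphi(t_k)|$ are equal.

## 9. Examples

We first consider the triple integrator with $T=4$. Every quadratic polynomial is a switching function of this plant. Take
$$\varphi(t)=1+\epsilon-(t-2)^2,\qquad0<\epsilon<1,$$
and let $x_0$ be the state that the corresponding ternary control steers to the origin. This control is the unique minimizer of $\Lambda$, hence the unique $L^1$-optimal control.

It switches at $2\pm\sqrt\epsilon$ and $2\pm\sqrt{2+\epsilon}$, where $|\dot\varphi|$ equals $2\sqrt\epsilon$ and $2\sqrt{2+\epsilon}$, respectively. The vectors $b(t_k)=[(4-t_k)^2/2,\ 4-t_k,\ 1]^\top$ span $\mathbb R^3$, so the problem is strictly normal. For $\epsilon=1/4$, Theorem 6 gives
$$V_0(L)=2+\frac2L+\frac1{3L^2}+o(L^{-2}).$$
The ratio (12) equals $\frac12\big(1+\sqrt{1+2/\epsilon}\big)$. It is $2$ for $\epsilon=1/4$ and is unbounded as $\epsilon\to0$.

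We next consider a vehicle with quadratic drag that must keep the average speed $v_0=1/\sqrt2$. In terms of the position and speed errors,
$$\dot x_1=x_2,\qquad\dot x_2=u-(v_0+x_2)^2,\qquad x(0)=x(1)=0.$$
Comparison with the constant inputs $\pm1$ shows that all trajectories are uniformly bounded on $[0,1]$. Every admissible control satisfies
$$J_1(u)\ge\int_0^1u\,dt=\frac12+\int_0^1x_2^2\,dt.$$
Hence $u^*\equiv1/2$ is the unique $L^1$-optimal control. Its linearization is controllable, so it has full rank. Here $\varphi\equiv1$ and $[g,[f,g]]=2g$, so $\kappa\equiv2$. Theorem 12 gives
$$V_0(L)=\frac12+\Big(\frac3{16L}\Big)^{2/3}+o(L^{-2/3}).$$
The exponent in Theorem 10 is therefore sharp, already for a polynomial plant with two states.

In this example the constant $1/2$ also solves Problem 3 for every $L$ and, by Jensen's inequality, the $L^1/L^2$ problem for every $r$. Both designs keep the engine on throughout, although it could be off almost half of the time when $L$ is large.

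## 10. Conclusion

For strictly normal problems, the equivalence of $L^0$ and $L^1$ optimality holds exactly under every sufficiently large slew-rate limit. Whenever a regular $L^1$-optimal control exists, the limit costs $O(L^{-2/3})$ in hands-off time. For single-input plants whose $L^1$-optimal controls have full rank, the coefficient is given by an integral over singular arcs. It remains open to find this coefficient for several inputs, and to give an explicit threshold for $L$ in Theorem 6.

## References

[1] M. Nagahara, D. E. Quevedo, and D. Nešić, "Maximum-hands-off control and $L^1$ optimality," *Proc. IEEE CDC*, 2013; arXiv:1307.8232.

[2] M. Nagahara, D. E. Quevedo, and D. Nešić, "Maximum hands-off control: a paradigm of control effort minimization," *IEEE Trans. Automat. Control*, vol. 61, 2016.

[3] D. Chatterjee, M. Nagahara, D. E. Quevedo, and K. S. M. Rao, "Characterization of maximum hands-off control," *Systems Control Lett.*, vol. 94, 2016.

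[4] T. Ikeda and M. Nagahara, "Maximum hands-off control without normality assumption," arXiv:1511.05757.

[5] S. Ganguly and K. Kashima, "Robust maximum hands-off optimal control: existence, maximum principle, and $L^0$-$L^1$ equivalence," arXiv:2601.07256.

[6] L. Ballotta et al., "Sparsity in control problems: recent trends and open challenges," arXiv:2610.09787.

[7] M. Nagahara, D. Chatterjee, N. Challapalli, and M. Vidyasagar, "CLOT norm minimization for continuous hands-off control," *Automatica*, vol. 113, 2020.

[8] S. Ganguly, A. Aravind, S. Das, M. Nagahara, and D. Chatterjee, "Sparse robust optimal control in continuous-time: a computationally viable approach," arXiv:2607.11827.

[9] M. Caponigro, R. Ghezzi, B. Piccoli, and E. Trélat, "Regularization of chattering phenomena via bounded variation controls," *IEEE Trans. Automat. Control*, vol. 63, 2018.

[10] S. Sager, H. G. Bock, and M. Diehl, "The integer approximation error in mixed-integer optimal control," *Math. Program.*, vol. 133, 2012.

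[11] M. Stoll, "On the asymptotics of the growth of 2-step nilpotent groups," *J. London Math. Soc.*, vol. 58, 1998.

[12] L. Modica and S. Mortola, "Un esempio di $\Gamma$-convergenza," *Boll. Un. Mat. Ital. B*, vol. 14, 1977.

[13] S. Müller, "Singular perturbations as a selection criterion for periodic minimizing sequences," *Calc. Var. Partial Differential Equations*, vol. 1, 1993.

[14] G. Alberti and S. Müller, "A new approach to variational problems with multiple scales," *Comm. Pure Appl. Math.*, vol. 54, 2001.

[15] B. S. Goh, "The second variation for the singular Bolza problem," *SIAM J. Control*, vol. 4, 1966.

[16] A. Bressan and B. Piccoli, *Introduction to the Mathematical Theory of Control*, AIMS, 2007.

[17] L. van den Dries and C. Miller, "Geometric categories and o-minimal structures," *Duke Math. J.*, vol. 84, 1996.
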